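# Learnability of Parameter-Bounded Bayes Nets with Hidden Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayes net with $p$ parameters on a known graph can be learned to total variation distance $\varepsilon$ from $O(p/\varepsilon^2)$ samples. Bhattacharyya, Choo, Gayen and Myrisiotis (AAAI 2025) study the number of parameters as a measure of sample complexity, and prove a hardness result for distributions that are *marginals* of Bayes nets. We ask whether $O(p/\varepsilon^2)$ samples also suffice to learn such a marginal. They do not. We construct a known graph of in-degree two on which every learner needs
$$\Omega\!\left(\frac{p}{\varepsilon^2}\log\min\Big\{p,\ \log\frac p\varepsilon\Big\}\right)$$
samples. This is $\Omega(p\log\log p)$ already at constant accuracy. We prove a matching upper bound for every graph whose confounded components contain at most $\mathrm{polylog}(p/\varepsilon)$ observed variables each, with no restriction on the hidden variables. For these graphs, the factor $\log(p/\varepsilon)$ in the known covering bounds can therefore be reduced exponentially, but cannot be removed.

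## 1 Introduction

A Bayes net [Pea88] describes a joint distribution by a directed acyclic graph (DAG) and a conditional probability table for each node. The free entries of the tables are its *parameters*. Often some nodes are *hidden*, and the data record only the remaining, *observed*, nodes. For example, take Boolean variables with edges
$$X_1\to H,\qquad H\to X_2,\qquad H\to X_3\to X_4\to X_5,$$
where $H$ is hidden. The marginal on $X_1,\dots,X_5$ is described by $11$ parameters, whereas a lookup table needs $31$.

Marginals of this kind are the inputs in the hardness results of Chickering, Heckerman and Meek [CHM04] and of Bhattacharyya, Choo, Gayen and Myrisiotis [BCGM25]. The latter paper also bounds the sample complexity of fully observed Bayes nets in terms of their number $p$ of parameters. It refines a covering argument of Brustle, Cai and Daskalakis [BCD20], who note that the argument is unaffected by hidden variables. At constant confidence, it shows that
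$$O\!\left(\frac{p}{\varepsilon^2}\log\frac p\varepsilon\right)\tag{1}$$
samples suffice to learn the marginal to total variation (TV) distance $\varepsilon$. Knowing the DAG does not remove the logarithm from this argument, because each parameter is discretized.

If the DAG is known and nothing is hidden, the logarithm is an artifact. The worst-case sample complexity is then $\Theta(p/\varepsilon^2)$; see [CDKS17] for the lower bound and Remark 2.5 for the upper bound. Hiding variables adds no parameters and can only decrease TV distances. This suggests the following question.

> Suppose that the DAG is known and has $p$ parameters. Do $O(p/\varepsilon^2)$ samples of the observed variables suffice to learn their distribution? If not, what is the price of hiding variables?

### 1.1 Our Contributions

We show that the answer is no, and we determine the price for a broad class of DAGs. The class is defined by a standard notion from causal inference.

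**Definition 1.1 (Districts and width).** Delete from the DAG every edge that leaves an observed node. The connected components of what remains, ignoring directions, are the *districts*. The *width* of the DAG is the largest number of observed nodes in a district.

Our example has width two, and its only nontrivial district is $\{H,X_2,X_3\}$. When every hidden node has an observed descendant, the districts are the confounded components, or c-components, of Tian and Pearl [TP02]. A bound on the width restricts neither the in-degree nor the numbers of observed and hidden nodes.

**Definition 1.2 (Sample complexity).** For a DAG $\mathcal G$ with designated observed nodes, $m(\mathcal G,\varepsilon)$ is the least $m$ for which some learner has the following guarantee. For every choice of tables on $\mathcal G$, given $m$ independent samples from the observed marginal $\mathbb P$, it outputs a distribution $\mathbb Q$ such that $d_{\rm TV}(\mathbb P,\mathbb Q)\le\varepsilon$ with probability at least $2/3$.

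The learner knows $\mathcal G$, has unlimited time, and may output any distribution.

**Contribution 1.** We give what is, to our knowledge, the first lower bound for a known DAG that is superlinear in the number of parameters.

**Theorem 1.3 (Lower bound).** *There is an absolute constant $p_0$ such that the following holds for all $p\ge p_0$ and $0<\varepsilon\le1/102$.*

*(a) Some Boolean DAG $\mathcal G$ with at most $p$ parameters, width one and in-degree at most two satisfies*
$$m(\mathcal G,\varepsilon)=\Omega\!\left(\frac{p}{\varepsilon^2}\log\min\Big\{p,\ \log\frac p\varepsilon\Big\}\right).$$

*(b) Some Boolean DAG with at most $p$ parameters, width one and no edge between hidden nodes requires $\Omega(p\log\log p/\varepsilon^2)$ samples, even if all table entries are promised to lie in $[1/4,3/4]$.*

Part (b) shows that the effect does not depend on deterministic nodes or tiny table entries.

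**Contribution 2.** We improve (1), and the improvement holds even if the model is misspecified.

**Theorem 1.4 (Upper bound).** *Let $p\ge2$ and $0<\varepsilon,\delta\le1/2$. Let $\mathcal G$ be a DAG over any finite alphabet, with at most $p$ parameters and width at most $w$. Let $\mathbb P$ be any distribution on its observed nodes, and let $\mathrm{opt}$ be the TV distance from $\mathbb P$ to the closest marginal of a Bayes net on $\mathcal G$. Then*
$$O\!\left(\frac1{\varepsilon^2}\left(p\log\min\Big\{p,\ w\log\frac p\varepsilon\Big\}+\log\frac1\delta\right)\right)$$
*samples from $\mathbb P$ suffice to find a Bayes net on $\mathcal G$ whose marginal $\mathbb Q$ satisfies $d_{\rm TV}(\mathbb P,\mathbb Q)\le3\,\mathrm{opt}+\varepsilon$ with probability at least $1-\delta$.*

The first term in the minimum follows from a standard count of sign patterns. The second is the new part. Together, the two theorems give the exact order.

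**Corollary 1.5.** *Fix $K\ge1$, and let $p\ge p_0$, $0<\varepsilon\le1/102$ and $1\le w\le\log^K(p/\varepsilon)$. The maximum of $m(\mathcal G,\varepsilon)$ over DAGs with at most $p$ parameters and width at most $w$ is*
$$\Theta_K\!\left(\frac{p}{\varepsilon^2}\log\min\Big\{p,\ \log\frac p\varepsilon\Big\}\right).$$

For constant or inverse-polynomial $\varepsilon$, this is $\Theta(p\log\log p/\varepsilon^2)$. For $\varepsilon\le2^{-p^{1/K}}$, every DAG meets the width condition, and the answer is $\Theta(p\log p/\varepsilon^2)$. For DAGs of larger width at moderate accuracy, our bounds leave a gap between the factors $\log\log(p/\varepsilon)$ and $\log p$. We make no claim of computational efficiency.

### 1.2 Paper Outline

Section 2 collects notation, the results we cite, and related work. Section 3 describes the ideas. Theorem 1.3 is proved in Section 4 and Theorem 1.4 in Section 5. Section 6 states an open problem.

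## 2 Preliminaries

### 2.1 Notation

We write $\log$ for the base-two logarithm, $\ln$ for the natural logarithm, and $[k]=\{1,\dots,k\}$. KL divergence is measured in nats. Implied constants are absolute unless subscripted. A polynomial is *multilinear* if it has degree at most one in each variable. For a function $f$ that is smooth near a point $c$, we write $\mathrm{Tay}_{c,d}[f]$ for its Taylor polynomial of total degree $d$ at $c$.

### 2.2 Graph-Theoretical Notions

Let $\mathcal G$ have observed nodes $\mathbf X\ne\emptyset$ and hidden nodes $\mathbf H$, all with alphabet $\Sigma$, where $|\Sigma|\ge2$. Its number of parameters is
$$\sum_{V\in\mathbf X\cup\mathbf H}(|\Sigma|-1)\,|\Sigma|^{|\mathbf{Pa}(V)|}.$$

We use the following coordinates. Fix a full binary tree with leaf set $\Sigma$ and depth $b=\lceil\log|\Sigma|\rceil$. A row of a table is specified by the probability of moving left at each of the $|\Sigma|-1$ internal vertices. A Bayes net on $\mathcal G$ is thus a point $\theta\in[0,1]^p$, with unused coordinates if there are fewer than $p$ parameters. Each table entry $\theta(v\mid\mathbf{pa}(V))$ is a product of at most $b$ factors of the form $\theta_i$ or $1-\theta_i$. The observed marginal is
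$$\mathbb P_\theta(\mathbf x)=\sum_{\mathbf h}\prod_V\theta(v\mid\mathbf{pa}(V)).$$
It is multilinear in $\theta$, because different nodes use different coordinates.

A hidden node lies in the same district as its children. The sum therefore factors over the districts $C$, as in [TP02]:
$$\mathbb P_\theta(\mathbf x)=\prod_C F_{C,\mathbf x}(\theta),\qquad F_{C,\mathbf x}(\theta)=\sum_{\mathbf h_C}\prod_{V\in C}\theta(v\mid\mathbf{pa}(V)).\tag{2}$$
Each $F_{C,\mathbf x}$ is multilinear. If we keep only the factors of the hidden nodes of $C$, the sum equals one, as can be seen by summing in reverse topological order. Hence, when the width is at most $w$,
$$0\le F_{C,\mathbf x}\le1\ \text{ on }[0,1]^p,\qquad F_{C,\mathbf x}\ge\eta^{wb}\ \text{ on }[\eta,1-\eta]^p.\tag{3}$$

### 2.3 Some Facts About Polynomials

**Theorem 2.1 (Bonami's hypercontractive inequality; see [OD14, Chapters 9–10]).** *Let $g=\sum_jg_j$ be a real multilinear polynomial, with $g_j$ homogeneous of degree $j$. Take norms under the uniform distribution on $\{-1,1\}^p$. If $1<s\le q$ and $\rho=\sqrt{(s-1)/(q-1)}$, then $\|\sum_j\rho^jg_j\|_q\le\|g\|_s$.*

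**Theorem 2.2 (Warren [War68], in the form of [GJ95]).** *Let $k\ge v$ and $d\ge1$. Any $k$ real polynomials of degree at most $d$ in $v$ variables realize at most $(8edk/v)^v$ sign vectors in $\{-,0,+\}^k$.*

Call a family of subsets of a finite set $\Omega$ a *$(v,d)$-family* if it has the following form. Each $\mathbf x\in\Omega$ is assigned a polynomial $q_{\mathbf x}$ of degree at most $d$ in $v$ variables, and the members of the family are the sets $\{\mathbf x:q_{\mathbf x}(z)>0\}$ for $z\in\mathbb R^v$.

**Corollary 2.3.** *For $N\ge1$, a union of at most $N^v$ many $(v,d)$-families has VC dimension $O(v\log(2Nd))$.*

*Proof.* If $k\ge v$ points are shattered, then $2^k\le(8eNdk/v)^v$. So $y=k/v$ satisfies $2^y\le8eNdy$, which gives $y=O(\log(2Nd))$. ∎

### 2.4 Selecting a Close Distribution With Finite Samples

We use the minimum distance estimator of Yatracos [Yat85], allowing some slack in the distinguishing sets. For a family $\mathcal B$ of subsets of $\Omega$, put $\|\mathbb P-\mathbb Q\|_{\mathcal B}=\max_{B\in\mathcal B}|\mathbb P(B)-\mathbb Q(B)|$.

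**Lemma 2.4.** *Let $\mathcal Q$ be a compact set of distributions on $\Omega$. Suppose that $\mathcal B$ has VC dimension $D$ and that $\|\mathbb Q-\mathbb Q'\|_{\mathcal B}\ge d_{\rm TV}(\mathbb Q,\mathbb Q')-\beta$ for all $\mathbb Q,\mathbb Q'\in\mathcal Q$. From $O((D+\log\frac1\delta)/\kappa^2)$ samples of any $\mathbb P$, one can find $\widehat{\mathbb Q}\in\mathcal Q$ such that, with probability at least $1-\delta$,*
$$d_{\rm TV}(\mathbb P,\widehat{\mathbb Q})\le3\min_{\mathbb Q\in\mathcal Q}d_{\rm TV}(\mathbb P,\mathbb Q)+2\kappa+\beta.$$

*Proof.* By uniform convergence for VC classes [DL01], the empirical distribution $\widehat{\mathbb P}$ satisfies $\|\widehat{\mathbb P}-\mathbb P\|_{\mathcal B}\le\kappa$ with probability at least $1-\delta$. Let $\widehat{\mathbb Q}$ minimize $\|\mathbb Q-\widehat{\mathbb P}\|_{\mathcal B}$ over $\mathcal Q$, and let $\mathbb Q^*\in\mathcal Q$ be closest to $\mathbb P$ in TV distance. Then
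$$d_{\rm TV}(\widehat{\mathbb Q},\mathbb Q^*)\le2\|\mathbb Q^*-\widehat{\mathbb P}\|_{\mathcal B}+\beta\le2d_{\rm TV}(\mathbb P,\mathbb Q^*)+2\kappa+\beta.$$
The triangle inequality finishes the proof. ∎

**Remark 2.5.** Suppose that nothing is hidden and that the table entries are positive. Then $\ln\mathbb P_\theta-\ln\mathbb P_{\theta'}$ is a linear combination of at most $2p$ fixed indicator functions, one for each entry. So the sets $\{\mathbb P_\theta>\mathbb P_{\theta'}\}$ have VC dimension at most $2p$. Since positive tables approximate all tables, $O(p/\varepsilon^2)$ samples suffice. This argument is standard; compare [NSSS05, DMR20].

### 2.5 Other Related Work

Dasgupta [Das97] gave sample complexity upper bounds for Bayes nets of known structure, both with and without hidden nodes. Acharya, Bhattacharyya, Daskalakis and Kandasamy [ABDK18] learn causal models with bounded in-degree and bounded c-components, using interventions.

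Leland and Choi [LC26] study the corresponding problem for probabilistic circuits with known structure and $S$ parameters. At constant confidence, they show that deterministic circuits need $\Theta(S/\varepsilon^2)$ samples in Hellinger distance. For non-deterministic circuits, which have latent variables, they give the upper bound $O(S\log S/\varepsilon^4)$. Their lower bound is linear in $S$.

Local measures of complexity do not detect the effect we prove. The dimension of a model with hidden variables, as defined by Geiger, Heckerman and Meek [GHM96], is at most $p$. In Watanabe's singular learning theory [Wat09], the coefficient that governs the asymptotic error at a fixed true distribution is at most its regular value $p/2$. Our lower bound is a worst-case statement, and it uses parameter vectors that are far apart but have close marginals.

The closest analogue of Theorem 1.3 that we know is the superlinear VC dimension of neural networks, due to Maass [Maa94]. The idea of storing many bits per real parameter appears there and in the bit-extraction method of Bartlett, Maiorov and Meir [BMM98]. A neural network can compute with its weights exactly. A Bayes net sees at most one coin toss per parameter in each sample, so it needs a different mechanism.

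## 3 Technical Overview

### 3.1 The Lower Bound

We store $\Theta(r\log r)$ bits in the biases of $r$ hidden coins. The coins have odds $8^{-1},\dots,8^{-r}$, and the message is the order in which these odds are assigned.

The distribution of the number of heads does not depend on the order. Yet, conditioned on exactly $k$ heads, the heads are likely to be exactly the first $k$ coins of the order. A circuit with $O(r)$ gates can therefore read a requested bit of the message whenever the number of heads takes the right value. Otherwise it outputs a fair coin.

One such memory gives an output bias of only $2^{-\Theta(r^2)}$. However, $J$ independent memories need bias only $\Theta(\varepsilon/\sqrt J)$ each to separate typical messages by $\varepsilon$ in TV distance. So we can take $r$ of order $\sqrt{\log(p/\varepsilon)}$, provided the memory fits in the parameter budget. The learner must then recover $\Theta(p\log r)$ bits from samples that carry $O(\varepsilon^2)$ information each.

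### 3.2 The Upper Bound

The polynomial $\mathbb P_\theta(\mathbf x)$ can have degree $p$, so Corollary 2.3 directly gives only a factor $\log p$. We instead approximate $\ln\mathbb P_\theta(\mathbf x)$ by a Taylor polynomial of degree $O(\log(p/\varepsilon))$. The center of the expansion lies on a grid with only $w\cdot\mathrm{polylog}(p/\varepsilon)$ values per coordinate.

This grid is too coarse to cover the model in TV distance, so we choose the center by rounding $\theta$ *at random*. Hypercontractivity shows that, with high probability, each factor in (2) has no zeros on a complex disc containing $\theta$ and its rounding. The Taylor series of its logarithm then converges geometrically. This last step is Barvinok's interpolation method [Bar16]. Since logarithms add over districts, the degree does not grow with the number of districts.

## 4 Hidden Variables Force Superlinearly Many Samples

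All variables in this section are Boolean. We first isolate the property that we need from our gadgets.

**Definition 4.1 (Memory).** Let $M$ be a power of two. Consider a DAG whose observed nodes are $\log M$ roots, which encode an *address* $A\in[M]$, and one further node $Y$. It is a *memory of capacity $M$ and bias $\gamma$* if, for every $u\in\{0,1\}^M$, there are tables under which $A$ is uniform and
$$\gamma/2\le\mathbb E\big[(-1)^{Y+u_a}\mid A=a\big]\le\gamma\qquad\text{for all }a\in[M].$$

Every observed root forms a district by itself. So any disjoint union of memories has width one.

**Lemma 4.2.** *Let $0<\varepsilon\le1/102$. Let $\mathcal G$ consist of $J$ disjoint copies of a memory of capacity $M$ and bias $\gamma=102\varepsilon/\sqrt J$, where $JM\ge17$. Then $m(\mathcal G,\varepsilon)=\Omega(JM/\varepsilon^2)$. This holds even if the tables are promised to be among those supplied by Definition 4.1.*

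*Proof.* For $u=(u_{j,a})\in\{0,1\}^{JM}$, let $\mathbb P_u$ be the observed distribution when copy $j$ stores $(u_{j,a})_{a\in[M]}$.

*Separation.* We claim that $d_{\rm TV}(\mathbb P_u,\mathbb P_{u'})>2\varepsilon$ whenever $u$ and $u'$ differ in at least $JM/4$ positions. Let $\rho_j$ be the fraction of addresses of copy $j$ at which they differ, so that $\sum_j\rho_j\ge J/4$. Define
$$W_j=(-1)^{Y_j+u_{j,A_j}}\cdot\mathbf 1[u_{j,A_j}\ne u'_{j,A_j}],\qquad\lambda=1/\sqrt J.$$
Under $\mathbb P_u$, the $W_j$ are independent, with means $\beta_j\in[\gamma\rho_j/2,\gamma]$, and
$$\mathbb E\,e^{\mathrm i\lambda W_j}=(1-\rho_j+\rho_j\cos\lambda)+\mathrm i\,\beta_j\sin\lambda.$$
The real part lies in $[\cos\lambda,1]$. Since $\lambda\le1$, the argument is at least $\arctan(\beta_j\sin\lambda)\ge\beta_j\lambda/2$ and at most $\gamma\tan\lambda\le\frac\pi2\gamma\lambda$.

The product of these $J$ numbers therefore has modulus at least $\cos^J\lambda\ge1/2$. As $\gamma\sqrt J\le1$, its argument lies in $[\gamma\sqrt J/16,\ \pi/2]$. Taking imaginary parts and using $\sin x\ge2x/\pi$ on $[0,\pi/2]$, we get
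$$\mathbb E_{\mathbb P_u}\sin\Big(\lambda\sum_jW_j\Big)\ge\frac{\gamma\sqrt J}{16\pi}>2\varepsilon.$$
Exchanging $u$ and $u'$ negates every $W_j$, so the same expectation under $\mathbb P_{u'}$ is less than $-2\varepsilon$. The sine takes values in $[-1,1]$, and the claim follows.

*Information.* The observed distribution of one copy has $\chi^2$-divergence at most $\gamma^2$ from uniform, and hence KL divergence at most $\gamma^2$. So every $\mathbb P_u$ has KL divergence at most $J\gamma^2=102^2\varepsilon^2$ from uniform. For any random choice of $u$, the mutual information between $u$ and $m$ samples is thus at most $102^2\varepsilon^2m$.

*Conclusion.* By Hoeffding's inequality, a Hamming ball of radius $JM/4$ contains at most an $e^{-JM/8}$ fraction of $\{0,1\}^{JM}$. Greedy selection gives at least $e^{JM/8}$ messages at pairwise distance at least $JM/4$. Choose $u$ uniformly among them. By the separation claim, a successful learner identifies $u$ with probability at least $2/3$. Fano's inequality gives
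$$102^2\varepsilon^2m\ge\frac23\cdot\frac{JM}8-\ln2\ge\frac{JM}{24}.\qquad∎$$

For the rest of this section, $\ell\ge2$ is a power of two and $r=2^\ell$. The next lemma writes a message into an ordering of $\mathbb Z_r$.

**Lemma 4.3.** *For all $v_1,\dots,v_{r/4}\in\mathbb Z_r$, there is an ordering $\pi_1,\dots,\pi_r$ of $\mathbb Z_r$ such that $\pi_1+\dots+\pi_{2t}=v_t$ for every $t\in[r/4]$.*

*Proof.* Put $v_0=0$ and choose two elements at a time. Before step $t$, the set $U$ of used elements has size at most $r/2-2$. We need distinct $x,y\notin U$ with $x+y=v_t-v_{t-1}$. The conditions $x\notin U$ and $y\notin U$ each exclude $|U|$ values of $x$, and $x\ne y$ excludes at most two. So at most $r-2$ values are excluded, and a valid pair exists. After step $r/4$, complete the ordering arbitrarily. ∎

The following lemma reads a prefix of the ordering from a single toss of each coin.

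**Lemma 4.4.** *Given an ordering $\pi$ of $\mathbb Z_r$, let $(Z_x)_{x\in\mathbb Z_r}$ be independent bits with $\Pr[Z_{\pi_i}=1]/\Pr[Z_{\pi_i}=0]=8^{-i}$. Let $S=\{x:Z_x=1\}$. For every $t\in[r/4]$:*

1. *The probability $\alpha_t=\Pr[|S|=2t]$ does not depend on $\pi$, and $\alpha_t\ge2^{-r^2}$.*
2. *Conditioned on $|S|=2t$, we have $S=\{\pi_1,\dots,\pi_{2t}\}$ with probability at least $3/4$.*

*Proof.* Permuting the coins does not change the law of $|S|$. Since $\prod_i(1+8^{-i})\le e^{1/7}<2$ and $t(2t+1)\le3r^2/16$,
$$\alpha_t\ge\Pr\big[S=\{\pi_1,\dots,\pi_{2t}\}\big]\ge\tfrac12\,8^{-t(2t+1)}\ge2^{-1-9r^2/16}\ge2^{-r^2}.$$

If $|S|=2t$ and $S$ is not this prefix, there are $i\le2t<j$ with $\pi_i\notin S$ and $\pi_j\in S$. For fixed $i$ and $j$, replacing $\pi_j$ by $\pi_i$ is an injection on such sets. It preserves size and multiplies probability by $8^{j-i}$. So this event has conditional probability at most $8^{-(j-i)}$. At most $k$ pairs have $j-i=k$, and a union bound gives failure probability at most $\sum_{k\ge1}k8^{-k}=8/49<1/4$. ∎

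**Lemma 4.5.** *There is a DAG with in-degree at most two and $O(r)$ parameters that is a memory of capacity $r\ell/4$ and bias $\gamma$, for every $0<\gamma\le2^{-r^2}$. Only the tables of $r$ hidden roots depend on the stored message.*

*Proof.* An address is a pair $(t,k)\in[r/4]\times[\ell]$. Given a message $u$, let $v_t\in\mathbb Z_r$ have binary digits $u_{t,1},\dots,u_{t,\ell}$, and take $\pi$ from Lemma 4.3. The hidden roots are:

- the coins $Z_x$ of Lemma 4.4;
- for each $t\in[r/4]$, a coin $D_t$ with $\Pr[D_t=1]=\gamma/\alpha_t\le1$;
- a fair coin $E$.

On address $(t,k)$, define
$$Y=\begin{cases}\text{digit }k\text{ of }\big(\sum_{x\in S}x\bmod r\big)&\text{if }|S|=2t\text{ and }D_t=1,\\ E&\text{otherwise.}\end{cases}$$
The first case has probability exactly $\gamma$. Conditioned on it, $Y=u_{t,k}$ with probability at least $3/4$, by Lemmas 4.3 and 4.4. So the expectation in Definition 4.1 lies in $[\gamma/2,\gamma]$. Only the biases of the $Z_x$ depend on $u$.

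It remains to compute $Y$ with $O(r)$ gates of fan-in at most two. For each dyadic interval in $\{0,\dots,r-1\}$, compute the number $N$ of its elements that lie in $S$, and the sum $\sigma$ of their offsets from its left endpoint. For an interval of length $2^h$, these are obtained from its two halves by
$$N=N_0+N_1,\qquad\sigma=\sigma_0+\sigma_1+2^{h-1}N_1.$$
This takes $O(h)$ gates, so the total is $\sum_h(r/2^h)\,O(h)=O(r)$. Selecting $D_t$ takes $O(r)$ more gates. Comparing $|S|$ with $2t$ and selecting digit $k$ take $O(\ell)$.

Each gate becomes a node with a deterministic table and at most four parameters. All gates except the output $Y$ are hidden. ∎

We can eliminate the extreme table entries at the cost of a larger in-degree.

**Lemma 4.6.** *Let $M=r\ell/4$ and $R=2^rM$. There is a DAG with at most $2rR$ parameters and no edge between hidden nodes that is a memory of capacity $RM$ and bias $\gamma$, for every $0<\gamma\le2^{-2r^2}$. All the table entries it uses lie in $[1/4,3/4]$.*

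*Proof.* Start from the memory of Lemma 4.5 with bias $\gamma_0=2^{-r^2}$. Let $\vartheta(u)\in[0,1]^r$ be the vector of means of the coins $Z_x$ when it stores $u$. Let $f_a$ be the multilinear extension of the function
$$z\mapsto\mathbb E[(-1)^Y\mid A=a,\ Z=z],\qquad z\in\{0,1\}^r.$$
Then $f_a$ does not depend on $u$, and $(-1)^{u_a}f_a(\vartheta(u))\in[\gamma_0/2,\gamma_0]$. Moreover, $|f_a|\le2^r$ on $\{-\frac12,\frac32\}^r$. Indeed, $|f_a|\le1$ on $\{0,1\}^r$, and the interpolation weights $y$ and $1-y$ of each coordinate satisfy $|y|+|1-y|=2$ at $y\in\{-\frac12,\frac32\}$.

The new memory has addresses $(j,a)\in[R]\times[M]$ and stores $R$ messages $u^1,\dots,u^R\in\{0,1\}^M$. It has $r$ hidden nodes $Z'_x$, whose parents are the bits of $j$. The parents of $Y$ are the nodes $Z'_x$ and the bits of $a$. Set
$$\Pr[Z'_x=1\mid j]=\tfrac14+\tfrac12\vartheta_x(u^j),\qquad\mathbb E[(-1)^Y\mid a,z']=\frac{\gamma}{\gamma_0}\,f_a\big(2z'-\tfrac12\mathbf 1\big).$$
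The last quantity has absolute value at most $2^{r-r^2}\le1/2$, so all table entries lie in $[1/4,3/4]$.

Given $j$, the variables $2Z'_x-\frac12$ are independent with means $\vartheta_x(u^j)$. By multilinearity,
$$\mathbb E[(-1)^Y\mid j,a]=(\gamma/\gamma_0)\,f_a(\vartheta(u^j)),$$
as required. The number of parameters is $\log(RM)+rR+2^rM\le2rR$. ∎

We can now prove the lower bound.

**Proof of Theorem 1.3.** Put $\Lambda=\min\{p,\log(p/\varepsilon)\}$ for part (a), and $\Lambda=\log p$ for part (b). Let $\ell$ be the largest power of two for which $r=2^\ell$ satisfies $r^2\le\Lambda/16$. If $p_0$ is large enough, then $\ell\ge2$ and $\ell=\Omega(\log\Lambda)$.

Use the memory of Lemma 4.5 for part (a) and that of Lemma 4.6 for part (b). Let $s$ be its number of parameters. In the first case $s=O(r)$, and in the second $s=2^{O(\sqrt{\log p})}$. In both cases $s=O(\sqrt p)$, and the capacity is $\Omega(s\ell)$.

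Take $J=\lfloor p/s\rfloor$ disjoint copies. They have at most $p$ parameters and total capacity $\Omega(p\ell)$. If $p_0$ is large enough, then $J\ge102^2p^{1/4}$, and so
$$\gamma=\frac{102\varepsilon}{\sqrt J}\le\varepsilon p^{-1/8}\le(\varepsilon/p)^{1/8}\le2^{-\Lambda/8}\le2^{-2r^2}.$$
Both memories admit this bias. Lemma 4.2 now gives the lower bound $\Omega(p\log\Lambda/\varepsilon^2)$. ∎

**Remark 4.7.** The DAG in part (a) is the same for all $\varepsilon\le2^{-p}$. So a single DAG satisfies $\liminf_{\varepsilon\to0}\varepsilon^2m(\mathcal G,\varepsilon)=\Omega(p\log p)$.

## 5 Approximating Marginals of Bayes Nets

Throughout this section, set
$$\kappa=\frac{\varepsilon}{11},\qquad\eta=\frac\kappa p,\qquad L=wb\ln\frac1\eta,\qquad T=100L,\qquad d=\Big\lceil\log\frac1\eta\Big\rceil,$$
and let $I=[\eta,1-\eta]$. Note that $L\ge1$, $e^{-L}\le\eta$ and $2^{-d}\le\eta$. By (3), every $F_{C,\mathbf x}$ is at least $e^{-L}$ on $I^p$.

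### 5.1 Taylor Expansion Around a Random Center

Let $\Gamma\subset I$ consist of $1/2$, the numbers $\eta(1+1/T)^k<1/2$ for integers $k\ge0$, and their reflections about $1/2$. Then $|\Gamma|=O(T\log(1/\eta))$.

For $\theta\in I^p$, define its *random center* $c\in\Gamma^p$ as follows. Round each $\theta_i$ independently to one of its two neighboring grid points, so that $\mathbb Ec_i=\theta_i$. A coordinate that already lies on the grid is left unchanged. By the choice of the grid,
$$|c_i-\theta_i|\le\tau_i/T,\qquad\text{where }\tau_i=\min\{\theta_i,1-\theta_i\}.\tag{4}$$

**Lemma 5.1.** *Let $F$ be multilinear, with $0\le F\le1$ on $[0,1]^p$ and $F\ge e^{-L}$ on $I^p$. Let $\theta\in I^p$ have random center $c$. With probability at least $1-e^{-L}$,*
$$\big|F(\theta+t(c-\theta))-F(\theta)\big|\le F(\theta)/2\qquad\text{for all complex }t\text{ with }|t|\le3.\tag{5}$$

*Proof.* Let $\mu=F(\theta)$, and define $g(z)=F(\theta_1+\tau_1z_1,\dots,\theta_p+\tau_pz_p)$. This is a multilinear polynomial with constant term $\mu$, and it takes values in $[0,1]$ on $\{-1,1\}^p$. Let $g_j$ be its homogeneous part of degree $j$.

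Apply Theorem 2.1 with $s=1+1/L$ and $q=2$. Since the $g_j$ are orthogonal, $0\le g\le1$ and $\mu\ge e^{-L}$,
$$L^{-j/2}\|g_j\|_2\le\|g\|_{1+1/L}\le\mu^{L/(L+1)}\le e\mu.$$
Applying Theorem 2.1 to $g_j$ with $s=2$ and $q=L+1$ then gives
$$\|g_j\|_{L+1}\le L^{j/2}\|g_j\|_2\le eL^j\mu.\tag{6}$$

Put $\xi_i=T(c_i-\theta_i)/\tau_i$. By (4), these are independent mean-zero variables in $[-1,1]$. Given $\xi$, draw independent signs $z_i$ with $\mathbb E[z_i\mid\xi]=\xi_i$. Unconditionally, $z$ is uniform on $\{-1,1\}^p$, and multilinearity gives $g_j(\xi)=\mathbb E[g_j(z)\mid\xi]$. By Jensen's inequality, the bound (6) therefore also holds for the $(L+1)$-norm of the random variable $g_j(\xi)$.

Let $G=\sum_{j\ge1}(3/T)^j|g_j(\xi)|$. By the triangle inequality,
$$\|G\|_{L+1}\le e\mu\sum_{j\ge1}(3/100)^j\le\frac{\mu}{2e}.$$
Markov's inequality applied to $G^{L+1}$ gives $\Pr[G>\mu/2]\le e^{-(L+1)}$. Finally,
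$$F(\theta+t(c-\theta))=g(t\xi/T)=\mu+\sum_{j\ge1}(t/T)^jg_j(\xi),$$
so $G\le\mu/2$ implies (5). ∎

**Lemma 5.2.** *In the setting of Lemma 5.1, if (5) holds, then*
$$\big|\ln F(\theta)-\mathrm{Tay}_{c,d}[\ln F](\theta)\big|\le2^{-d}.$$

*Proof.* Using the principal logarithm, define
$$\psi(t)=\operatorname{Log}\frac{F(\theta+t(c-\theta))}{F(\theta)}.$$
By (5), $\psi$ is analytic on a neighborhood of the disc $|t-1|\le2$, and $|\psi|\le\ln2<1$ on that disc. Cauchy's estimate gives $\psi(t)=\sum_ja_j(t-1)^j$ with $|a_j|\le2^{-j}$.

The restriction of a Taylor polynomial at $c$ to a line through $c$ is the Taylor polynomial of the restricted function. On our line, $c$ corresponds to $t=1$ and $\theta$ to $t=0$. Hence
$$\mathrm{Tay}_{c,d}[\ln F](\theta)=\ln F(\theta)+\sum_{j\le d}(-1)^ja_j.$$
Since $\sum_j(-1)^ja_j=\psi(0)=0$, the error is at most $\sum_{j>d}2^{-j}=2^{-d}$. ∎

### 5.2 A Small Family of Distinguishing Sets

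For $c\in\Gamma^p$ and an outcome $\mathbf x$, define
$$q_{c,\mathbf x}=\sum_C\mathrm{Tay}_{c,d}[\ln F_{C,\mathbf x}],$$
a polynomial of degree at most $d$ in $p$ variables. Let $\mathcal B$ be the family of all sets
$$B(c,c',\theta,\theta')=\{\mathbf x:q_{c,\mathbf x}(\theta)>q_{c',\mathbf x}(\theta')\},\qquad c,c'\in\Gamma^p,\quad\theta,\theta'\in\mathbb R^p.$$

**Lemma 5.3.** *The VC dimension of $\mathcal B$ is $O\big(p\log(w\log(p/\varepsilon))\big)$.*

*Proof.* The family is a union of $|\Gamma|^{2p}$ many $(2p,d)$-families, one for each pair $(c,c')$. Since $|\Sigma|\le p+1$, we have $b=O(\log p)$. Hence $|\Gamma|\,d=O(w\log^4(p/\varepsilon))$, and Corollary 2.3 gives the claim. ∎

**Lemma 5.4.** *For all $\theta,\theta'\in I^p$, we have $\|\mathbb P_\theta-\mathbb P_{\theta'}\|_{\mathcal B}\ge d_{\rm TV}(\mathbb P_\theta,\mathbb P_{\theta'})-6\kappa$.*

*Proof.* Let $c$ and $c'$ be random centers of $\theta$ and $\theta'$. Call $\mathbf x$ *good* if
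$$|q_{c,\mathbf x}(\theta)-\ln\mathbb P_\theta(\mathbf x)|\le\kappa\quad\text{and}\quad|q_{c',\mathbf x}(\theta')-\ln\mathbb P_{\theta'}(\mathbf x)|\le\kappa.$$
There are at most $p$ districts, and $p2^{-d}\le\kappa$. Apply Lemmas 5.1 and 5.2 to each factor in (2). By a union bound, each fixed $\mathbf x$ fails to be good with probability at most $2pe^{-L}\le2\kappa$.

Let $B=B(c,c',\theta,\theta')$ and $B^*=\{\mathbf x:\mathbb P_\theta(\mathbf x)>\mathbb P_{\theta'}(\mathbf x)\}$. Then
$$d_{\rm TV}(\mathbb P_\theta,\mathbb P_{\theta'})-\big(\mathbb P_\theta(B)-\mathbb P_{\theta'}(B)\big)=\sum_{\mathbf x\in B\triangle B^*}|\mathbb P_\theta(\mathbf x)-\mathbb P_{\theta'}(\mathbf x)|.\tag{7}$$

A good $\mathbf x\in B\triangle B^*$ satisfies $|\ln\mathbb P_\theta(\mathbf x)-\ln\mathbb P_{\theta'}(\mathbf x)|\le2\kappa$. For positive $y$ and $y'$, we have $|y-y'|/(y+y')=\tanh(\frac12|\ln y-\ln y'|)$. So a good $\mathbf x$ contributes at most $\kappa(\mathbb P_\theta(\mathbf x)+\mathbb P_{\theta'}(\mathbf x))$ to (7). Any other $\mathbf x$ contributes at most $\mathbb P_\theta(\mathbf x)+\mathbb P_{\theta'}(\mathbf x)$.

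The expectation of (7) is therefore at most
$$\sum_{\mathbf x}(\kappa+2\kappa)\big(\mathbb P_\theta(\mathbf x)+\mathbb P_{\theta'}(\mathbf x)\big)=6\kappa.$$
Hence (7) is at most $6\kappa$ for some choice of $c$ and $c'$. ∎

### 5.3 Proof of Theorem 1.4

Let $\mathcal Q=\{\mathbb P_\theta:\theta\in I^p\}$, which is compact. The probability of any event is multilinear in $\theta$ and lies in $[0,1]$. So changing one coordinate by at most $\eta$ changes this probability by at most $\eta$. Moving any $\theta\in[0,1]^p$ to the nearest point of $I^p$ thus changes $\mathbb P_\theta$ by at most $p\eta=\kappa$ in TV distance. Consequently,
$$\min_{\mathbb Q\in\mathcal Q}d_{\rm TV}(\mathbb P,\mathbb Q)\le\mathrm{opt}+\kappa.$$

By Lemma 5.4, we may apply Lemma 2.4 to $\mathcal Q$ and $\mathcal B$ with $\beta=6\kappa$. With probability at least $1-\delta$, the error is at most
$$3(\mathrm{opt}+\kappa)+2\kappa+6\kappa=3\,\mathrm{opt}+\varepsilon.$$
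By Lemma 5.3, the number of samples is
$$O\!\left(\frac{p\log(w\log(p/\varepsilon))+\log(1/\delta)}{\varepsilon^2}\right).$$

For the other term in the minimum, apply Lemma 2.4 with $\beta=0$ to the sets $\{\mathbf x:\mathbb P_\theta(\mathbf x)>\mathbb P_{\theta'}(\mathbf x)\}$. They belong to a single $(2p,p)$-family, so their VC dimension is $O(p\log p)$ by Corollary 2.3. The learner uses whichever of the two families gives the smaller bound. ∎

**Remark 5.5.** The bound $O((p\log p+\log\frac1\delta)/\varepsilon^2)$ also holds when the DAG is unknown. A DAG with at most $p$ parameters has at most $p$ nodes and $p$ edges, so there are $p^{O(p)}$ such DAGs up to renaming hidden nodes. Taking one $(2p,p)$-family for each pair of DAGs still gives VC dimension $O(p\log p)$. By Theorem 1.3, when $\varepsilon\le2^{-p^{\Omega(1)}}$, knowing the DAG therefore improves the worst-case sample complexity by at most a constant factor.

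## 6 Conclusion

Hiding variables can make a Bayes net harder to learn by an unbounded factor, even when its DAG is known and only the observed marginal is wanted. For DAGs of polylogarithmic width, the worst-case factor is $\Theta(\log\min\{p,\log(p/\varepsilon)\})$. For arbitrary DAGs it is $O(\log p)$, and this is attained at high accuracy.

One regime remains open.

> Fix a small constant $\varepsilon$. Do $O(p\log\log p)$ samples suffice for every known DAG with $p$ parameters, whatever its width?

Our proof uses the width only through the lower bound on the district factors in (3). By Theorem 1.4, a family of DAGs that requires $\Omega(p\log p)$ samples at constant accuracy would need districts with $p^{\Omega(1)}$ observed nodes.
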